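\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ttot}{T_{\rm tot}}
\newcommand{\Tshort}{T_{<\tau}}

\title{The Cost of a Large Step Size in Hamiltonian Learning and Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown Hamiltonian of norm at most $\Lambda$ can be learned at the Heisenberg limit using only forward evolution at multiples of a step size close to $1/\Lambda$. We determine what a fixed step size $\tau$ costs for an arbitrary task. Every estimation protocol with total evolution time $T$ and arbitrarily fast control can be run at step size $\tau$ with overhead $\exp(O(1+\Lambda^3\tau^2T))$. The exponent is optimal up to a constant factor, even for $3$-local Hamiltonians. In particular, for any inverse polylogarithmic step size, some property of $n$-qubit $3$-local Hamiltonians takes time $\operatorname{polylog}(n)$ with faster control and $n^{\Omega(1)}$ at that step size. We also show that every protocol can be reproduced to diamond-norm error $\eps$ with $O((\Lambda T)^{3/2}/\sqrt\eps)$ forward queries and additional evolution time at most $1/\Lambda$. A matching lower bound holds for implementing $e^{-i(H+V)T}$ with a known single-qubit field $V$. Hence the second-order product formula is query-optimal among all quantum algorithms without time reversal, which extends the Sheng--Suzuki barrier to algorithms with ancillas, measurements, and adaptivity. In contrast, every Heisenberg-limited protocol for a linear function of a general Hamiltonian can be run at step size $\widetilde\Theta(1/\Lambda)$ with polylogarithmic overhead. The upper bounds use a clock register advanced by a Cayley transform. The lower bounds use analytic continuation to Hamiltonians with gain and loss, under which only short queries can amplify a state.
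\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An experiment on an unknown Hamiltonian $H$ alternates free evolution with known operations. Its cost depends both on how long the system evolves and on how often the evolution is interrupted. The first Heisenberg-limited algorithm for many-body Hamiltonian learning needed a control rate that grows polynomially with the inverse error~\cite{HTFS}, and for broad classes of systems some control is unavoidable~\cite{DOS}. Later work reduced the required rate substantially~\cite{BLMT,SLO}.

Shin and Tong~\cite{ST} recently brought this rate close to its limit. For $\norm H\leq\Lambda$, their algorithms query $e^{-iHt}$ only at positive multiples of a step size $\tau=\widetilde\Theta(1/\Lambda)$. At step sizes beyond order $1/\Lambda$, different Hamiltonians become indistinguishable~\cite{ZG}. For sparse learning, certification, and the estimation of one coefficient, they matched the best evolution times then known with fast control, up to logarithms. One might therefore hope that fast control never helps much. Quantum query complexity suggests the same, since continuous-time queries to a Boolean oracle can be replaced by discrete ones at little cost~\cite{CGMSY,LMRSS}. We ask the question for all tasks at once:
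\begin{quote}
\emph{If a task on an unknown Hamiltonian takes evolution time $T$ with arbitrarily fast control, how long does it take at step size $\tau$?}
\end{quote}
The answer is governed by the single parameter $\Lambda^3\tau^2T$. When this parameter is small, the step size costs essentially nothing. When it is large, the worst-case cost is exponential in it. The same parameter is the familiar error bound for the second-order product formula. Our results show that this error is a limitation of forward evolution itself, and that no choice of algorithm removes it.

\subsection{Problem setup}

The unknown Hamiltonian $H$ acts on a finite-dimensional system and satisfies $\norm H\leq\Lambda$, where $\norm\cdot$ is the operator norm.

\medskip
\noindent\textbf{Access model.}
A \emph{protocol} is a finite sequence of queries $e^{-iHt}$ with $t>0$ and known quantum operations. The operations act on the system and any finite number of ancillas, and may include measurements with finitely many outcomes. All operations and durations may depend on earlier outcomes, so a protocol is a finite tree. It defines a channel from its input to its output. An \emph{estimation protocol} has no input and a classical output. Our upper bounds use only these plain queries. Our lower bounds also allow each query to be controlled by a qubit. Backward evolution is not available.

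\medskip
\noindent\textbf{Metrics.}
Each of the following is maximized over the branches of the tree:
\begin{itemize}[itemsep=1pt]
\item the \emph{total evolution time} $\Ttot$, the sum of all query durations;
\item the \emph{number of queries} $\cN$;
\item the \emph{short-query time} $\Tshort$, the sum of the durations that are smaller than $\tau$.
\end{itemize}
A protocol has \emph{step size} $\tau$ if every duration is an integer multiple of $\tau$. Such a protocol has $\Tshort=0$, as does any protocol with time resolution $t_{\min}\geq\tau$.

\subsection{Main results}

Throughout this subsection, $T\geq1/\Lambda$ and $\tau\leq1/(16\Lambda)$. All implicit constants are independent of the dimension.

\begin{theorem}[The cost of a step size, informal]\label{thm:intro-main}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every estimation protocol with total evolution time $T$ can be reproduced, to any constant accuracy, at step size $\tau$ in total evolution time $O(T)\cdot\exp(O(\Lambda^3\tau^2T))$.
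\item Suppose $\Lambda^3\tau^2T$ exceeds a universal constant. There is an estimation task for $3$-local Hamiltonians that takes time $O(T)$ with fast control, but requires time
\[
\Lambda^{-1}\exp\bigl(\Omega(\Lambda^3\tau^2T)\bigr)
\]
if every query lasts at least $\tau$.
\end{enumerate}
See \Cref{thm:above,thm:estimation,cor:threshold} for the formal statements.
\end{theorem}

Thus all estimation tasks have overhead polynomial in $\Lambda T$ exactly when $\Lambda\tau=O(\sqrt{\log(\Lambda T)/(\Lambda T)})$. The hard task is a prediction problem: estimate the expectation of a known observable, starting from a known state, after the system evolves for time $T$ with the transverse field on one qubit switched off. On $n$ qubits and at any inverse polylogarithmic step size, it separates time $\operatorname{polylog}(n)$ from time $\Omega(n^{1/8})$.

Below the threshold a stronger conversion holds. It applies to protocols with quantum inputs, and its time overhead is additive.

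\begin{theorem}[Universal discretization, informal]\label{thm:intro-below}
Every protocol with total evolution time $T$ can be reproduced at step size $\tau$ in total evolution time $T+1/\Lambda$, with diamond-norm error $O(\Lambda^3\tau^2T)$. The bound does not depend on the number or the nature of the original controls. In particular, $O((\Lambda T)^{3/2}/\sqrt\eps)$ queries suffice for error $\eps$. See \Cref{thm:below} for the formal statement.
\end{theorem}

This query count is optimal in both $T$ and $\eps$, already when the original control is a constant field.

\begin{theorem}[The second-order formula is optimal, informal]\label{thm:intro-strang}
Let $V$ be known, with $\norm V\leq\Lambda$, and let $\eps$ be at most a small constant. In the worst case over $H$, $V$, and the dimension, implementing $e^{-i(H+V)T}$ to diamond-norm error $\eps$ takes
\[
\Theta\bigl((\Lambda T)^{3/2}/\sqrt\eps\bigr)
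\]
forward queries to $H$, of arbitrary durations. The Strang formula attains this bound. The lower bound holds on $O(\log(\Lambda T/\eps))$ qubits, with $V$ acting on one qubit. See \Cref{thm:simulation,cor:strang} for the formal statements.
\end{theorem}

Our last result explains why this obstruction does not appear when one learns coefficients or energies.

\begin{theorem}[Linear functions, informal]\label{thm:intro-linear}
Suppose a protocol with arbitrary control estimates a linear function of a general Hamiltonian, in any norm, to error $\eps$ in time $\widetilde O(B/\eps)$. Then the same bound is achievable at step size $\widetilde\Theta(1/\Lambda)$. See \Cref{thm:linear} for the formal statement.
\end{theorem}

\begin{table}[t]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llcc@{}}
\toprule
Method & Control reproduced & Number of queries & Forward only\\
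\midrule
Block encoding and Dyson series~\cite{GSLW,LW} & arbitrary & $\widetilde O(\Lambda T)$ & No\\
Random time sampling~\cite{BCSWW} & arbitrary & $O((\Lambda T)^2/\eps)$ & Yes\\
Strang formula~\cite{Strang,CSTWZ} & constant field, $\norm V\leq\Lambda$ & $O((\Lambda T)^{3/2}/\sqrt\eps)$ & Yes\\
\midrule
\textbf{\Cref{thm:below}} & arbitrary & $O((\Lambda T)^{3/2}/\sqrt\eps)$ & Yes\\
\textbf{\Cref{cor:strang}} & constant field on one qubit & $\Omega((\Lambda T)^{3/2}/\sqrt\eps)$ & Yes\\
\bottomrule
\end{tabular}
\caption{Queries needed to reproduce a driven evolution of duration $T$ to diamond-norm error $\eps$. The first two rows apply the cited simulation methods in the interaction picture of the controls.}
\label{tab:comparison}
\end{table}

\subsection{Comparison with previous works}

\paragraph{Learning with infrequent control.}
The algorithms of~\cite{BLMT,SLO,ST} are designed for particular tasks. \Cref{thm:intro-linear} extends the energy-difference and single-coefficient guarantees of~\cite{ST} to all linear functions, and uses the same extrapolation weights. Unlike their single-qubit construction, it needs ancillas and entangling gates. The aliasing bound of Zhou and Gong~\cite{ZG} applies at $\tau=\Omega(1/\Lambda)$. Dutkiewicz, O'Brien, and Schuster~\cite{DOS} bound the amount of control needed for Heisenberg scaling, where the possible loss is quadratic. \Cref{thm:intro-main} gives an exponential loss at step sizes far below the aliasing scale.

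\paragraph{Continuous and discrete queries.}
The conversions in~\cite{CGMSY,LMRSS} concern standard oracles, whose inverses are available. Given $e^{\pm iH\tau}$, one can likewise block-encode $H$ and simulate any control efficiently~\cite{GSLW,LW}. The best general forward-only conversion that we know of is random time sampling; see \Cref{tab:comparison}. In fixed dimension, inverse and fractional steps can be synthesized from forward steps with a cost polylogarithmic in the error~\cite{ZChen}. Our lower bounds accordingly need a dimension that grows with the other parameters.

Tang and Wright~\cite{TW} proved that amplitude amplification needs inverses. Analogous quadratic bounds for Hamiltonian testing appear in~\cite{ELZ,ACCGL}, and they hold however fast the control is. Closest to our question, Wang, Carolan, and Childs~\cite{WCC} study state distinguishing without inverses. They give a continuous-time algorithm with vanishing step durations and show that $\Theta(\eps^{-2})$ queries to a fixed unitary are needed. Their hard unitary involves a random permutation, and the gap is polynomial. Advantages of time reversal for out-of-time-order correlators were shown in~\cite{CSM}. Our hard task, by contrast, is easy with short forward queries.

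\paragraph{Order barriers.}
Sheng~\cite{Sheng} and Suzuki~\cite{Suzuki} proved that product formulas with nonnegative times have order at most two; see also~\cite{GK}. Sheng's theorem also covers positive combinations of such formulas. These arguments analyze order conditions, and do not cover coherent ancillas or adaptive measurements. \Cref{thm:intro-strang} covers all protocols and gives the joint dependence on $T$ and $\eps$. Linear combinations with signs do cancel higher orders~\cite{CW,ZSJZ}, at the price of a failure probability. We use this idea for \Cref{thm:intro-main}(a), and part (b) shows that the resulting exponential overhead is necessary.

\subsection{Overview of the techniques}

One step $e^{-iH\tau}$ is exactly the Cayley transform of $A=(2/\tau)\tan(\tau H/2)$, and $\norm{A-H}=O(\Lambda^3\tau^2)$. We show that fixed steps of $H$ give continuous-time access to $A$. A clock register holds a wave packet over the time axis of the original protocol, and each query is applied in the control frame selected by the clock. Translating the clock by $\tau$ between queries would alias fast controls. We instead advance it by the Cayley transform of its momentum. The two Cayley transforms fit together so that the error contains no derivative of the controls (\Cref{lem:clock}). The three upper bounds then treat $A-H$ in three ways: we neglect it, cancel it by postselection, or remove it by extrapolation.

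Several ingredients here have precedents. Clock registers are standard in time-dependent simulation~\cite{Howland,WWRL}, and the tangent substitution was used for kicked systems in~\cite{FGP}. Our construction is close in spirit to the forward-only catalytic algorithms of Belovs and Yolcu~\cite{BY}, and to the Cayley transducer of Chen, Gao, Wang, and Zhou~\cite{CGWZ}, which uses a self-inverse block encoding.

For the lower bounds, consider two coupled levels with energies $a$ and $b$. Fast control can keep the state in the first level and collect the phase $e^{-iaT}$ with no dependence on $b$. During a free evolution of length at least $\tau$, however, every state spends a fraction $\Omega(\tau^2)$ of its time in the second level. To use this fact, we give $b$ a loss rate $\gamma$ and $a$ a gain rate $c\tau^2\gamma$. Every query of length at least $\tau$ is then a contraction (\Cref{lem:gain-loss}), and so is any protocol built from such queries. Meanwhile $e^{-iaT}$ grows to $e^{c\tau^2\gamma T}$. One contour integral turns this mismatch into the simulation lower bound.

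A second contour integral shows that the final state of the protocol has an exponentially small component along $e^{\pm iaT}$ (\Cref{lem:missing}). We take $d$ such pairs of levels and hide an instance of Forrelation~\cite{Aaronson} in the phases $e^{-ia_xT}$. A protocol with a large step size can still measure each phase, as in~\cite{ST}. But the missing component forces its output to obey a second-level Fourier bound like that of a classical algorithm. The method of Raz and Tal~\cite{RT}, in the Gaussian interpolation form of~\cite{Wu,BS}, completes the proof. An encoding based on the Hopfield model~\cite{Hopfield} makes the Hamiltonian $3$-local without increasing its norm.

\section{Preliminaries and notation}\label{sec:prelim}

The letters $c,C$ denote positive universal constants that may change from line to line. Multiplying $H$ by a constant and dividing all times by it leaves $\Lambda T$ and $\Lambda\tau$ unchanged. We may therefore fix a convenient value of $\Lambda$ in each proof.

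\subsection{Purified protocols}

Replace each known operation by an isometry that records its outcome and retains all discarded systems. This gives a linear map $\cW(H)$ from the input to the output and an environment. It is defined for every complex matrix $H$ and is an entire function of $H$. For Hermitian $H$ it is an isometry, and tracing out the environment gives the channel of the protocol.

The accumulated evolution time takes finitely many values at the nodes of the tree. Cut every query at all these values, let finished branches idle, and condition the known operations on the records. With the ancillas initialized to zero, this gives
\begin{equation}\label{eq:normal-form}
\cW(H)=R_m\,e^{-it_mP\otimes H}R_{m-1}\cdots R_1\,e^{-it_1P\otimes H}R_0,
\qquad \sum_{j=1}^mt_j=T.
\end{equation}
Here the $R_j$ are known unitaries and $P=\ket1\!\bra1$ acts on a control qubit. By adding idle time, we can take $T$ to be any number at least $\Ttot$. Duhamel's formula gives
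\begin{equation}\label{eq:duhamel}
\norm{\cW(A)-\cW(K)}\leq T\norm{A-K},\qquad \norm{\cW(A+D)}\leq e^{T\norm D}
\end{equation}
for Hermitian $A,K$ and an arbitrary matrix $D$.

\subsection{Controlled evolution from plain evolution}

We use a standard reference-register construction~\cite{Kitaev,SMM}.

\begin{lemma}\label{lem:reference}
For every protocol with controlled queries, there is a protocol with plain queries of the same durations that has the following property. On Hamiltonian $H$, its channel is a mixture of the channels of the first protocol on $H-E$, where $E$ ranges over the eigenvalues of $H$.
\end{lemma}

\begin{proof}
Add one copy of the system register, in any state, and keep it throughout. To make a query, swap the two registers if the control is zero, evolve the system, and undo the swap. The result is $P\otimes e^{-iHt}\otimes I+(I-P)\otimes I\otimes e^{-iHt}$. If the reference has energy $E$, this equals $e^{-iEt}e^{-itP\otimes(H-E)}$. No other operation touches the reference, so tracing it out gives the stated mixture.
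\end{proof}

The channel of a protocol with plain queries is unchanged by $H\mapsto H-E$. To reproduce such a protocol, we may thus assume controlled access to $K=H-E$, where $\norm K\leq2\Lambda$.

\subsection{Extrapolation weights}

For $p\geq1$ and $1\leq q\leq p$, let $c_q=2(-1)^{q-1}(p!)^2/((p-q)!(p+q)!)$. These are the Lagrange weights at zero for the nodes $1^2,\ldots,p^2$. By~\cite[Section~2.3]{ST},
\begin{equation}\label{eq:weights}
\sum_{q=1}^pc_q=1,\qquad \sum_{q=1}^pc_qq^{2j}=0\quad(1\leq j<p),\qquad \sum_{q=1}^p|c_q|\leq C\sqrt p .
\end{equation}

\section{Reproducing fast control at a fixed step size}\label{sec:upper}

In the proofs of this section we set $\Lambda=1/4$ and use controlled queries to $K$, with $\norm K\leq1/2$. For $0<\tau\leq1$, define $A_\tau:=(2/\tau)\tan(\tau K/2)$. Then
\begin{equation}\label{eq:cayley}
e^{-i\tau K}=\frac{I-i\tau A_\tau/2}{I+i\tau A_\tau/2},\qquad \norm{A_\tau}\leq1,\qquad \norm{A_\tau-K}\leq C\tau^2 .
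\end{equation}

\subsection{The Cayley clock}

\begin{theorem}[Universal discretization]\label{thm:below}
Let $T\geq1/\Lambda$ and $0<\tau\leq1/(4\Lambda)$. For every protocol with $\Ttot\leq T$, there is a protocol with step size $\tau$ and $\Ttot\leq T+1/\Lambda$ such that, for every $\norm H\leq\Lambda$, their channels differ by at most $C\Lambda^3\tau^2T$ in diamond norm.
\end{theorem}

The theorem rests on the following lemma. Its parameter $\ell$ is the width of the wave packet on the clock.

\begin{lemma}[Cayley clock]\label{lem:clock}
Let $\cW$ have the form \eqref{eq:normal-form}, and let $T,\ell\geq1$ and $0<\tau\leq1$. There is a unitary circuit $\mathcal C(U)$ with an additional clock register and $N=\lceil(T+\ell)/\tau\rceil$ controlled uses of $U$ such that the following holds. If $A$ is Hermitian, $\norm A\leq1$, and $U=(I-i\tau A/2)(I+i\tau A/2)^{-1}$, then for every unit vector $\psi$,
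\begin{equation}\label{eq:clock-error}
\norm{\mathcal C(U)(\ket0\otimes\psi)-\ket0\otimes\cW(A)\psi}\leq C\tau^2\max\left\{\frac T\ell,\sqrt{\frac T\ell}\right\}.
\end{equation}
The clock has $O(\log(2mT\ell/\tau))$ qubits.
\end{lemma}

\begin{proof}
We use the clock space $L^2(\mathbb R)$ here, and replace it by a finite grid in \Cref{app:finite-clock}.

For $s$ in the $j$-th evolution interval of \eqref{eq:normal-form}, set $R(s):=R_{j-1}\cdots R_0$. Define $G(s):=R(s)^\dagger(P\otimes A)R(s)$ on $[0,T)$, and $G(s):=0$ elsewhere. Let $W$ solve $W'=-iGW$ with $W(s)=I$ for $s\leq0$. Then $\cW(A)=R_m\cdots R_0W(T)$, so it suffices to implement $W(T)$.

Put $B(s):=i\tau G(s)/2$. This operator is anti-Hermitian, so $\norm{(I+B)^{-1}}\leq1$. On vector-valued functions of $s$, define
\[
\mathsf D_\pm:=I\pm\frac\tau2\partial_s,\qquad
\mathsf S:=\mathsf D_-\mathsf D_+^{-1},\qquad
\mathsf U:=(I-B(s))(I+B(s))^{-1}.
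\]
The operator $\mathsf S$ is a known unitary on the clock. For $s\in[0,T)$, the operator $\mathsf U$ is a controlled $U$ conjugated by $R(s)$, and otherwise it is the identity. Hence $\mathsf U$ costs one controlled query. The circuit applies $(\mathsf U\mathsf S)^N$.

Fix a smooth real function $g_*$ of unit $L^2$ norm supported in $[-1,0]$. Let $g(s):=\ell^{-1/2}g_*(s/\ell)$, so that $\sup|g^{(k)}|\leq C\ell^{-k-1/2}$ for $k\leq3$. Set
\[
g_j(s):=g(s-j\tau),\qquad \Phi_j(s):=g_j(s)W(s)\psi,\qquad \Xi_j:=\mathsf D_+\Phi_j .
\]
Each $\Phi_j$ is Lipschitz and compactly supported, and
\begin{equation}\label{eq:Dpm}
\mathsf D_\pm\Phi_j=\left[g_j(I\mp B)\pm\frac\tau2g_j'\right]W\psi .
\end{equation}
Since $\mathsf S\Xi_j=\mathsf D_-\Phi_j$ and $\mathsf U(I+B)=I-B$, we obtain the exact identity
\begin{equation}\label{eq:defect}
\mathsf U\mathsf S\,\Xi_j-\Xi_{j+1}
=\left[(g_j-g_{j+1})(I-B)-\frac\tau2\left(g_j'\,\mathsf U+g_{j+1}'I\right)\right]W\psi .
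\end{equation}
Expand $g$ around $u:=s-(j+\frac12)\tau$. We have $(\mathsf U+I)/2=(I+B)^{-1}$ and $\mathsf U-I=-2B(I+B)^{-1}$. The bracket in \eqref{eq:defect} therefore equals
\begin{equation}\label{eq:bracket}
\left(-\tau g'(u)B^2+\frac{\tau^2}2g''(u)B\right)(I+B)^{-1}+O(\tau^3\ell^{-7/2}).
\end{equation}
Because $\norm B\leq\tau/2$, the first term is $O(\tau^3\ell^{-3/2})$. It vanishes outside an interval of length $\min\{T,\ell\}$. The remainder vanishes outside an interval of length $2\ell$. As $T,\ell\geq1$, the $L^2$ norm of \eqref{eq:defect} is at most $C\tau^3\ell^{-3/2}\sqrt{\min\{T,\ell\}}$. Summing over the $N\leq C\max\{T,\ell\}/\tau$ unitary steps bounds $\norm{(\mathsf U\mathsf S)^N\Xi_0-\Xi_N}$ by the right-hand side of \eqref{eq:clock-error}.

Finally, $g_0$ is supported in $s\leq0$ and $g_N$ in $s\geq T$. Thus
\[
\Xi_0=(\mathsf D_+g_0)\otimes\psi,\qquad \Xi_N=(\mathsf D_+g_N)\otimes W(T)\psi .
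\]
The two clock vectors are known and have the same norm, which is at least one. The circuit prepares the normalized first vector at the start and maps the normalized second vector to $\ket0$ at the end.
\end{proof}

\begin{proof}[Proof of \Cref{thm:below}]
Apply \Cref{lem:clock} with $U=e^{-i\tau K}$, $A=A_\tau$, and $\ell=1$. The evolution time is $N\tau\leq T+2\leq T+1/\Lambda$. The circuit implements $\cW(A_\tau)$ to error $C\tau^2T$. By \eqref{eq:duhamel} and \eqref{eq:cayley}, also $\norm{\cW(A_\tau)-\cW(K)}\leq C\tau^2T$. The diamond distance between two channels is at most twice the distance between their isometries. \Cref{lem:reference} removes the need for controlled queries.
\end{proof}

\subsection{Step sizes above the threshold}

When $\tau^2T$ is large, the difference $A_\tau-K$ must be cancelled. We expand it in forward evolutions and truncate once for the whole protocol. Truncating separately in each time interval would lose logarithms in the exponent.

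\begin{theorem}[Upper bound at a general step size]\label{thm:above}
Let $T\geq1/\Lambda$, $0<\tau\leq1/(16\Lambda)$, and $0<\eps\leq1/2$. For every estimation protocol with $\Ttot\leq T$, there is a protocol with step size $\tau$ and
\[
\Ttot\leq T\,\eps^{-C}\exp(C\Lambda^3\tau^2T)
\]
such that, for every $\norm H\leq\Lambda$, their output distributions are within total variation distance $\eps$.
\end{theorem}

\begin{proof}
In our units $\tau\leq1/4$, so some multiple $t_*$ of $\tau$ lies in $[1/8,1/4]$. Put $Z:=e^{-it_*K}-I$, a normal matrix with $\norm Z\leq1/8$. Define
\[
\lambda(z):=\frac i{t_*}\log(1+z),\qquad r(z):=\frac2\tau\tan\frac{\tau\lambda(z)}2-\lambda(z)=\sum_{k\geq1}r_kz^k .
\]
Then $K=A_\tau-r(Z)$. For $|z|\leq1/2$ we have $|\lambda(z)|\leq8\log2$ and $|\tau\lambda(z)|\leq\log2$. Hence $|r(z)|\leq C_1\tau^2$ on this disk, and Cauchy's estimate gives $|r_k|\leq C_1\tau^22^k$. Write $\nu:=C_1\tau^2T$ and $\eta:=\eps/10$.

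\emph{Truncation.} The function $\xi\mapsto\cW(A_\tau-r(\xi Z))$ is analytic on $|\xi|\leq4$. By \eqref{eq:duhamel} its norm there is at most $e^\nu$, so its $k$-th Taylor coefficient has norm at most $e^\nu4^{-k}$. Let $J:=\lceil\log_4(e^\nu/\eta)\rceil$. The Taylor polynomial of degree $J$, evaluated at $\xi=1$, is within $\eta$ of $\cW(K)$.

\emph{Expansion in unitaries.} Expand in a Dyson series around $A_\tau$. The truncated polynomial is a sum over $q\geq0$ and over $k_1,\ldots,k_q\geq1$ with $\sum_ik_i\leq J$. Each term is $i^qr_{k_1}\cdots r_{k_q}$ times an integral over $0\leq s_1\leq\cdots\leq s_q\leq T$. The integrand is the circuit $\cW(A_\tau)$ with $P\otimes Z^{k_i}$ inserted at time $s_i$. For $k\geq1$,
\[
P\otimes Z^k=\bigl(e^{-it_*P\otimes K}-I\bigr)^k
\]
is a combination of forward controlled evolutions whose coefficients have absolute sum $2^k$. The total absolute weight of the expansion is therefore at most
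\[
\sum_{q\geq0}\frac{\nu^q}{q!}\sum_{k_1+\cdots+k_q\leq J}4^{k_1+\cdots+k_q}
\leq8^J\sum_{q\geq0}\frac{\nu^q}{q!}\Bigl(\sum_{k\geq1}2^{-k}\Bigr)^q=8^Je^\nu=:w .
\]
Between the switching times the integrands are Lipschitz, uniformly in $K$. We can thus replace the integrals by finite Riemann sums, with the same total weight and additional error at most $\eta$.

\emph{Implementation.} Each unitary in the resulting sum consists of at most $J+1$ pieces of $\cW(A_\tau)$ and at most $J$ queries of duration $t_*$. Pad each piece to duration $T$ with idle time, and implement it by \Cref{lem:clock} with $\ell=CT(w(J+1)/\eta)^2$. Each unitary then has error at most $\eta/w$.

Now apply the linear-combination-of-unitaries circuit~\cite{CW}. All terms can share the same controlled queries of duration $\tau$, because only the known gates depend on the term. On measuring zero in the index and clock registers, the circuit applies $Y/w'$, where $w'\leq w$ and $\norm{Y-\cW(K)}\leq3\eta$. This outcome has probability at least $(1-3\eta)^2/w^2$, and the normalized state is then within $6\eta$ of the ideal one.

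The protocol has no input, so we can restart after a failure. With $O(w^2\log(1/\eta))$ attempts, the probability that all fail is at most $\eta$. Each attempt takes time $O((J+1)\ell)$. Since $w\leq8e^{5\nu/2}\eta^{-3/2}$, the total is at most $T\eps^{-C}e^{C\nu}$. \Cref{lem:reference} completes the proof.
\end{proof}

\subsection{Linear functions of the Hamiltonian}

\begin{theorem}[Linear functions at a near-maximal step size]\label{thm:linear}
Let $L$ be a linear map from Hermitian matrices to a normed space, with $L(I)=0$ and induced norm $\norm L$. Suppose a protocol with $\Ttot\leq T$, where $T\geq1/\Lambda$, estimates $L(H)$ to error $\eps$ with probability at least $0.9$ for every $\norm H\leq4\Lambda$. Set $p:=\lceil\log_2(2+\norm L\Lambda/\eps)\rceil$. Then, for every $\norm H\leq\Lambda$, one can estimate $L(H)$ to error $C\sqrt p\,\eps$ with probability at least $0.9$ using
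\[
\tau=\Theta\left(\frac1{\Lambda p}\right),\qquad \Ttot=O(Tp\log(2p)).
\]
\end{theorem}

\begin{proof}
Take $\tau=c_1/p$ for a small constant $c_1\leq1/2$. For each $q\leq p$, apply \Cref{lem:clock} to the given protocol with step $q\tau$ and $\ell=T$. The error is at most $Cc_1^2\leq1/20$. In time $O(T)$, this gives an $\eps$-accurate estimate of $L(A_{q\tau})$ with probability at least $0.8$. Repeat $O(\log(2p))$ times and select an estimate $\widehat L_q$ that is within $2\eps$ of more than half of the estimates. With probability at least $0.9$, we have $\|\widehat L_q-L(A_{q\tau})\|\leq3\eps$ for all $q$. All runs share one reference register, so they have the same $K=H-E$.

For real $|\lambda|\leq1/2$, the function $t\mapsto(2/t)\tan(t\lambda/2)$ is even, analytic, and bounded by one on $|t|\leq1$. Its value at zero is $\lambda$, and its Taylor coefficients are bounded by one. By \eqref{eq:weights} and the spectral theorem,
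\[
\Bigl\|\sum_qc_qA_{q\tau}-K\Bigr\|\leq\sum_q|c_q|\sum_{j\geq p}(p\tau)^{2j}\leq C\sqrt p\,4^{-p}.
\]
Hence $\sum_qc_q\widehat L_q$ is within $C\sqrt p\,(\eps+\norm L4^{-p})\leq C\sqrt p\,\eps$ of $L(K)=L(H)$.
\end{proof}

The given protocol must work on the whole norm ball, because $A_{q\tau}$ need not inherit locality or sparsity from $H$.

\section{Lower bounds}\label{sec:lower}

In this section $\Lambda=3$, $0<\tau\leq1$, and queries may be controlled.

\subsection{The hard family}

Let $d\geq2$ be a power of two. The system consists of a probe qubit and an address register. On the address register we take commuting positive semidefinite operators $\Pi_1,\ldots,\Pi_d$ and orthonormal states $\chi_1,\ldots,\chi_d$ such that
\begin{equation}\label{eq:address}
\sum_x\Pi_x=I,\qquad \Pi_y\chi_x=\delta_{x,y}\chi_x .
\end{equation}
We use two realizations.
\begin{itemize}
\item The \emph{compact realization} has $\log_2d$ address qubits, with $\Pi_x=\ket x\!\bra x$ and $\chi_x=\ket x$.
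\item The \emph{local realization} has $d$ address qubits. Let $(h_{xi})$ be a $d\times d$ Hadamard matrix with entries $\pm1$, and set
\[
\Pi_x:=\Bigl(\frac1d\sum_{i=1}^dh_{xi}Z_i\Bigr)^2 .
\]
Let $\chi_x$ be the basis state with $Z_i=h_{xi}$ for all $i$. Orthogonality of the columns and of the rows gives the two identities in \eqref{eq:address}.
\end{itemize}
Let $\Theta:=[-2,2]\times[-1,1]$. For $\theta=(a_x,b_x)_{x=1}^d\in\Theta^d$, define
\begin{equation}\label{eq:family}
H(\theta):=X\otimes I+\sum_{x=1}^d\begin{pmatrix}a_x&0\\0&b_x\end{pmatrix}\otimes\Pi_x,\qquad V:=-X\otimes I .
\end{equation}
In the local realization, $H(\theta)$ is $3$-local. On a joint eigenspace of the $\Pi_x$, their eigenvalues $p_x$ form a probability vector, and $H(\theta)$ acts on the probe as
\begin{equation}\label{eq:block}
\begin{pmatrix}\sum_xp_xa_x&1\\1&\sum_xp_xb_x\end{pmatrix}.
\end{equation}
In particular, $\norm{H(\theta)}\leq3$. The state $\psi_x:=\ket0\otimes\chi_x$ is an eigenvector of $H(\theta)+V$ with eigenvalue $a_x$. For plain queries one may also subtract the identity component, so the bounds below hold for traceless Hamiltonians after changing $\Lambda$ by a constant factor.

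We write $\cW(\theta)$ for $\cW(H(\theta))$. The step size enters only through the next lemma.

\begin{lemma}[Long queries cannot amplify]\label{lem:gain-loss}
There is a universal $c_0\in(0,1]$ with the following property. Let $\kappa:=c_0\tau^2$, $(a,b)\in\Theta$, $\gamma\in[0,1]$, and
\[
h:=\begin{pmatrix}a+i\kappa\gamma&1\\1&b-i\gamma\end{pmatrix}.
\]
Then $\norm{e^{-iht}}\leq e^{\kappa\gamma t}$ for every $t\geq0$, and $\norm{e^{-iht}}\leq1$ for every $t\geq\tau$.
\end{lemma}

\begin{proof}
For now let $\kappa$ be any number in $[0,1]$. Let $v(s)=e^{-ihs}v(0)$ have components $v_0,v_1$, with $\norm{v(0)}=1$. Then
\begin{equation}\label{eq:balance}
\frac{d}{ds}\norm v^2=2\gamma\left(\kappa|v_0|^2-|v_1|^2\right),
\end{equation}
which proves the first bound. Since $\norm h\leq4$, for $s\leq1$ we have
\[
v_1(s)=\alpha+\beta s+O(s^2),\qquad \alpha=v_1(0),\qquad \beta=-i\bigl(v_0(0)+(b-i\gamma)v_1(0)\bigr).
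\]
These formulas give $|v_0(0)|\leq|\beta|+2|\alpha|$, so $|\alpha|^2+|\beta|^2\geq c$. For $t\leq1$,
\[
\int_0^t|\alpha+\beta s|^2\,ds=t\left|\alpha+\frac{\beta t}2\right|^2+\frac{t^3}{12}|\beta|^2\geq ct^3 .
\]
The remainder $O(s^2)$ has $L^2$ norm $O(t^{5/2})$ on $[0,t]$, and $\int_0^t|v_0|^2\leq Ct$. Hence there are universal constants $t_0,c_1\in(0,1]$ such that
\[
\int_0^t|v_1|^2\,ds\geq c_1t^2\int_0^t|v_0|^2\,ds\qquad(0<t\leq t_0).
\]
Take $c_0:=c_1t_0^2/4$ and $\tau':=t_0\tau/2$, so that $\kappa=c_1\tau'^2$. By \eqref{eq:balance}, $e^{-iht}$ is a contraction for $t\in[\tau',2\tau']$. Every $t\geq\tau$ is a sum of numbers in this interval.
\end{proof}

We fix $\kappa=c_0\tau^2$ from now on.

\begin{corollary}\label{cor:continuation}
Fix a protocol, an index $x$, and $\theta_y\in\Theta$ for all $y\neq x$. For $(a,b)\in\Theta$ and $\gamma\in[0,1]$,
\begin{align}
\norm{\cW(\theta)}&\leq e^{\kappa\gamma\Tshort}&&\text{at }\theta_x=(a+i\kappa\gamma,\ b-i\gamma),\label{eq:gain}\\
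\norm{\cW(\theta)}&\leq1&&\text{at }\theta_x=(a-i\gamma,\ b).\label{eq:loss}
\end{align}
\end{corollary}

\begin{proof}
In the first case, each block \eqref{eq:block} has the form in \Cref{lem:gain-loss}, with $p_x\gamma$ in place of $\gamma$. A query of duration $t$, controlled or not, therefore has norm at most one if $t\geq\tau$, and at most $e^{\kappa\gamma t}$ otherwise. A purified measurement is an isometry followed by the direct sum of the maps of its subtrees, and the norm of a direct sum is the largest norm of a summand. Induction from the leaves gives \eqref{eq:gain}. In the second case there is only loss, so every query is a contraction.
\end{proof}

We also need the hybrid argument of~\cite{BBBV} and a second-order version of it. Define
\begin{equation}\label{eq:Q}
Q:=\begin{cases}4\Ttot&\text{in the local realization},\\ \min\{4\Ttot,\,2\cN\}&\text{in the compact realization}.\end{cases}
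\end{equation}

\begin{lemma}[Hybrid bounds]\label{lem:hybrid}
Fix a unit input vector and $\theta,\theta'\in\Theta^d$. For $S\subseteq[d]$, let $\Psi^S$ be the purified output when $\theta_x$ is replaced by $\theta'_x$ for all $x\in S$. Put $\Delta_x:=\Psi^{\{x\}}-\Psi^\varnothing$ and $\Delta_{xy}:=\Psi^{\{x,y\}}-\Psi^{\{x\}}-\Psi^{\{y\}}+\Psi^\varnothing$. Then
\[
\sum_x\norm{\Delta_x}^2\leq Q^2,\qquad \sum_{x\neq y}\norm{\Delta_{xy}}^2\leq Q^4 .
\]
\end{lemma}

\begin{proof}
See \Cref{app:hybrid}.
\end{proof}

Below, $\Gamma$ denotes the lower unit semicircle, oriented from $-1$ to $1$. We write its points as $\zeta=\xi-i\gamma$, with $\gamma\in[0,1]$.

\subsection{Lower bound for simulation}

\begin{theorem}\label{thm:simulation}
Suppose that, for every $\theta\in\Theta^d$, a protocol implements $e^{-i(H(\theta)+V)T}$ to diamond-norm error $\eps$. If $\Tshort\leq T/2$, then
\[
\eps+\frac Q{\sqrt{d-1}}\geq c\min\{1,\tau^2T\}.
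\]
\end{theorem}

\begin{proof}
We use $\psi_d$ as a phase reference. For each $x<d$, vary $\theta_x$ over $\Theta$ with all other parameters zero, and let $\theta'_x$ maximize $\norm{\cW(\theta)\psi_d-\cW(0)\psi_d}$. By \Cref{lem:hybrid}, this maximum is at most $Q/\sqrt{d-1}$ for some $x<d$. Fix that $x$, write $\theta_x=(a,b)$, and keep the other parameters at zero.

For $y\in\{x,d\}$, define the environment vector $e_y(a,b):=(\bra{\psi_y}\otimes I)\cW(\theta)\psi_y$. If $\mathcal E$ is the channel of the protocol, then
\[
\bra{\psi_x}\mathcal E\bigl(\ket{\psi_x}\!\bra{\psi_d}\bigr)\ket{\psi_d}=\langle e_d(a,b),e_x(a,b)\rangle .
\]
For the ideal channel this matrix element is $e^{-iaT}$. By the choice of $x$,
\[
\left|\langle e_d(0,0),e_x(a,b)\rangle-e^{-iaT}\right|\leq\eps':=\eps+\frac Q{\sqrt{d-1}}\qquad\text{for all }(a,b)\in\Theta .
\]
Consider the entire function
\[
F(\zeta):=e^{-i\kappa\zeta T}\langle e_d(0,0),e_x(-\kappa\zeta,\zeta)\rangle .
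\]
On $[-1,1]$ it satisfies $|1-F|\leq\eps'$. On $\Gamma$, \eqref{eq:gain} gives $|F|\leq e^{-\kappa\gamma T}e^{\kappa\gamma\Tshort}\leq e^{-\kappa\gamma T/2}$. Hence
\[
\operatorname{Re}(1-F)\geq c\gamma\min\{1,\kappa T\}\qquad\text{on }\Gamma .
\]
Let $\omega(\zeta):=[i(\zeta-i/2)(1+i\zeta/2)]^{-1}$. Its poles $i/2$ and $2i$ lie in the upper half-plane, and $|\omega|\leq2$ on $[-1,1]$. For $\zeta=e^{i\varphi}$ we have $\omega(\zeta)\,d\zeta=|\zeta-i/2|^{-2}\,d\varphi$, a positive measure with density at least $4/9$. Cauchy's theorem on the lower half-disk now gives
\[
c\min\{1,\kappa T\}\leq\operatorname{Re}\int_\Gamma(1-F)\,\omega\,d\zeta=\operatorname{Re}\int_{-1}^1(1-F)\,\omega\,d\zeta\leq4\eps'. \qedhere
\]
\end{proof}

\subsection{Lower bound for estimation}

An estimation protocol need not implement any particular channel, so it requires a different argument. Let $h'$ be a Hadamard matrix of order $d/2$, and set
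\[
M:=\sqrt{\frac2d}\begin{pmatrix}0&h'\\h'^{\mathsf T}&0\end{pmatrix},\qquad
O:=\sum_{x,y}M_{xy}\ket{\psi_x}\!\bra{\psi_y},\qquad
\psi:=\frac1{\sqrt d}\sum_x\psi_x .
\]
The matrix $M$ is symmetric and orthogonal, with zero diagonal. The quantity to estimate is
\begin{equation}\label{eq:target}
f_T(H):=\bra\psi e^{i(H+V)T}Oe^{-i(H+V)T}\ket\psi\in[-1,1].
\end{equation}
On the hard family, $f_T(H(\theta))=d^{-1}\sum_{x,y}M_{xy}e^{iT(a_x-a_y)}$. For $T\geq1$, a constant number of runs of the Strang formula estimates $f_T$ to error $0.01$. This takes total evolution time $O(T)$ and $O(T^{3/2})$ queries. The only controls between queries are rotations of the probe qubit.

\begin{theorem}\label{thm:estimation}
There are universal constants $c,d_0>0$ such that the following holds whenever $d_0\leq d\leq\exp(c\tau^2T)$. Suppose that, for every $\theta\in\Theta^d$, a protocol estimates $f_T(H(\theta))$ to error $0.01$ with probability at least $2/3$. Then
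\[
\Tshort\geq cT\qquad\text{or}\qquad Q\geq c\,d^{1/8}.
\]
\end{theorem}

We first define a distribution on one pair $(a,b)$. Let $r:=\lfloor\kappa T/4\rfloor$. Draw $u$ and $b$ independently from the density $\varrho$ on $[-1,1]$ proportional to $(1-\zeta^2)^r$, and set $a:=u-\kappa b$. Let $\mu$ be the law of $(a,b)\in\Theta$, and define
\begin{equation}\label{eq:eta}
\eta:=\frac\pi2(r+1)e^{-r}\leq Ce^{-\kappa T/8}.
\end{equation}

\begin{lemma}[A missing frequency]\label{lem:missing}
Let $\Psi(\theta)$ be the purified output of an estimation protocol with $\Tshort\leq T/2$. Fix $x$ and $\theta_y\in\Theta$ for all $y\neq x$. Then
\[
\Bigl\|\E_{\theta_x\sim\mu}\bigl[e^{\pm iTa_x}\Psi(\theta)\bigr]\Bigr\|\leq\eta .
\]
Moreover, $|\E_\mu e^{-iTa}|\leq\eta$ and $|\E_\mu e^{-2iTa}|\leq\eta$.
\end{lemma}

\begin{proof}
Let $\phi$ be an entire vector-valued function with $\norm{\phi(\zeta)}\leq e^{-\kappa\gamma T/2}$ on $\Gamma$. There we have $|1-\zeta^2|=2\gamma$, and so
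\[
|1-\zeta^2|^r\norm{\phi(\zeta)}\leq(2\gamma e^{-2\gamma})^r\leq e^{-r}.
\]
Also $\int_{-1}^1(1-\zeta^2)^r\,d\zeta\geq2/(r+1)$. Since $\varrho$ is a polynomial, we can deform $[-1,1]$ to $\Gamma$ and obtain $\|\int_{-1}^1\varrho\,\phi\,d\zeta\|\leq\eta$.

For the plus sign, fix $u$ and take $\zeta=b$, so that $a_x=u-\kappa\zeta$. On $\Gamma$ we have $|e^{iTa_x}|=e^{-\kappa\gamma T}$, and $\norm\Psi\leq e^{\kappa\gamma T/2}$ by \eqref{eq:gain}. For the minus sign, fix $b$ and take $\zeta=u$, so that $a_x=\zeta-\kappa b$. Then $|e^{-iTa_x}|=e^{-\gamma T}$, and $\norm\Psi\leq1$ by \eqref{eq:loss}. In both cases the preceding estimate applies, and we average over the remaining variable. The two scalar bounds follow as for the minus sign.
\end{proof}

We next modulate $\mu$ at this frequency. Put $\sigma(a,b):=\sin(Ta)$. The law $\mu$ is symmetric under $(a,b)\mapsto(-a,-b)$, so $\E_\mu\sigma=0$. For $z\in[-1,1]^d$ we can therefore define the probability distribution
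\[
\mu_z:=\bigotimes_{x=1}^d(1+z_x\sigma)\mu\qquad\text{on }\Theta^d .
\]

\begin{lemma}[Second-level Fourier bound]\label{lem:level-two}
Consider an estimation protocol with $\Tshort\leq T/2$ and output in $[-1,1]$. Let $F(z)$ be its expected output for $\theta\sim\mu_z$. Then $F$ is multilinear, and for every $z\in[-1,1]^d$,
\[
\sum_{x\neq y}|\partial_x\partial_yF(z)|\leq Q^4+15d^2\eta .
\]
\end{lemma}

\begin{proof}
The expected output at $\theta$ is $\langle\Psi(\theta),Y\Psi(\theta)\rangle$ for a fixed Hermitian $Y$ with $\norm Y\leq1$. Multilinearity follows from the definition of $\mu_z$. Draw $\theta\sim\mu_z$ and $\theta'\sim\mu^{\otimes d}$ independently. In the notation of \Cref{lem:hybrid},
\[
\partial_x\partial_yF(z)=\E\Bigl[\sigma(\theta'_x)\sigma(\theta'_y)\bigl\langle\Psi^{\{x,y\}},Y\Psi^{\{x,y\}}\bigr\rangle\Bigr].
\]
Put $R:=\Psi^{\{x\}}+\Psi^{\{y\}}-\Psi^\varnothing$, so that $\Delta_{xy}=\Psi^{\{x,y\}}-R$. Then
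\[
\bigl\langle\Psi^{\{x,y\}},Y\Psi^{\{x,y\}}\bigr\rangle
=\langle\Delta_{xy},Y\Delta_{xy}\rangle+2\operatorname{Re}\bigl\langle R,Y\Psi^{\{x,y\}}\bigr\rangle-\langle R,YR\rangle .
\]
The last two expressions expand into $15$ terms, counted with multiplicity. Up to signs and real parts, each is $\langle\Psi^S,Y\Psi^{S'}\rangle$ with $S$ a proper subset of $\{x,y\}$. Suppose, say, that $y\notin S$, and integrate over $\theta'_y$ first. The vector $\Psi^S$ does not depend on $\theta'_y$. The vector $\E_{\theta'_y}[\sigma(\theta'_y)\Psi^{S'}]$ is zero if $y\notin S'$, and otherwise has norm at most $\eta$ by \Cref{lem:missing}. Each term thus contributes at most $\eta$, and
\[
|\partial_x\partial_yF(z)|\leq\E\norm{\Delta_{xy}}^2+15\eta .
\]
The joint law of $(\theta,\theta')$ is the same for all pairs $(x,y)$. We can therefore sum inside the expectation and apply \Cref{lem:hybrid}.
\end{proof}

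\begin{proof}[Proof of \Cref{thm:estimation}]
Suppose $\Tshort<cT$. Take the median of a constant number of runs and clip it to $[-1,1]$. The new protocol has error at most $0.01$ with probability at least $0.995$, so its expected output is within $0.02$ of $f_T(H(\theta))$. For small $c$ it has $\Tshort\leq T/2$, and $Q$ has grown by at most a constant factor. Let $F$ be its multilinear function from \Cref{lem:level-two}.

By the scalar bounds in \Cref{lem:missing},
\[
\left|\E_{\mu_z}e^{-iTa_x}-\frac{z_x}{2i}\right|=\left|\E_\mu e^{-iTa}-\frac{z_x}{2i}\E_\mu e^{-2iTa}\right|\leq\frac{3\eta}2 .
\]
The coordinates are independent, and $M$ has zero diagonal and norm one. Hence $\E_{\mu_z}f_T$ is within $3\eta$ of $z^{\mathsf T}Mz/(4d)$, and
\begin{equation}\label{eq:F-close}
\left|F(z)-\frac{z^{\mathsf T}Mz}{4d}\right|\leq0.02+3\eta\qquad\text{for all }z\in[-1,1]^d .
\end{equation}

For $s\in[0,1]$, let $g$ be a centered Gaussian vector with covariance $I+sM$. Set $z_x:=\sin g_x$ and $J(s):=\E F(z)$. For $x\neq y$,
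\[
\E[z_xz_y]=\tfrac12\E[\cos(g_x-g_y)-\cos(g_x+g_y)]=e^{-1}\sinh(sM_{xy}).
\]
Since $\sum_{x,y}M_{xy}^2=d$, the mean of $z^{\mathsf T}Mz/(4d)$ is zero at $s=0$ and at least $1/(4e)>0.09$ at $s=1$. By \eqref{eq:F-close},
\begin{equation}\label{eq:J-lower}
J(1)-J(0)\geq0.05-6\eta .
\end{equation}
On the other hand, Gaussian integration by parts gives, for $0<s<1$,
\[
J'(s)=\frac12\sum_{x\neq y}M_{xy}\,\E\bigl[\cos g_x\cos g_y\,\partial_x\partial_yF(z)\bigr].
\]
Using $|M_{xy}|\leq\sqrt{2/d}$ and \Cref{lem:level-two}, we obtain
\begin{equation}\label{eq:J-upper}
J(1)-J(0)\leq\frac{Q^4+15d^2\eta}{\sqrt{2d}} .
\end{equation}
If $c\leq c_0/24$, then \eqref{eq:eta} and $d\leq\exp(c\tau^2T)$ give $\eta\leq Cd^{-3}$. For $d\geq d_0$, \eqref{eq:J-lower} and \eqref{eq:J-upper} then imply $Q^4=\Omega(\sqrt d)$.
\end{proof}

\section{Applications}\label{sec:applications}

We now choose parameters to obtain the statements in the introduction. The proofs keep the normalization $\Lambda=3$.

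\subsection{Optimality of the second-order product formula}

\begin{corollary}\label{cor:strang}
There is a universal $\eps_0>0$ such that the following holds for $\Lambda T\geq1$ and $0<\eps\leq\eps_0$. On $O(\log(\Lambda T/\eps))$ qubits there is a single-qubit field $V$, with $\norm V\leq\Lambda$, such that every protocol implementing $e^{-i(H+V)T}$ to diamond-norm error $\eps$ for all $\norm H\leq\Lambda$ has
\[
\cN=\Omega\bigl((\Lambda T)^{3/2}/\sqrt\eps\bigr).
\]
No bound on the query durations or on the total evolution time is assumed.
\end{corollary}

\begin{proof}
Let $c$ be the constant in \Cref{thm:simulation}, and define $\tau$ by $c\tau^2T=3\eps$. For small $\eps_0$, both $\tau$ and $\tau^2T$ are at most one. Use the compact realization with the least power of two $d$ such that $\sqrt{d-1}\geq T/(\tau\eps)$. Then $d=O((T/\eps)^3)$. If $\cN\leq T/(2\tau)$, then $\Tshort\leq T/2$ and $Q/\sqrt{d-1}\leq\eps$. \Cref{thm:simulation} would give $2\eps\geq3\eps$. Hence $\cN>T/(2\tau)$.
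\end{proof}

The Strang formula $(e^{-iVT/(2N)}e^{-iHT/N}e^{-iVT/(2N)})^N$ has error $O((\Lambda T)^3/N^2)$~\cite{Strang,CSTWZ}, so the corollary is tight. It also applies when $V$ is available only through forward queries, since knowing $V$ can only help.

\subsection{The threshold step size}

\begin{corollary}\label{cor:threshold}
The quantity $f_T$ can be estimated to error $0.01$ with $\Ttot=O(T)$ and $\cN=O((\Lambda T)^{3/2})$. The following lower bounds hold for this task, with a suitable $d$ in each case.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $\tau\leq3/\Lambda$ and $\Lambda^3\tau^2T\geq C$. If all queries last at least $\tau$, then $\Lambda\Ttot\geq\exp(c\Lambda^3\tau^2T)$. This holds for $3$-local Hamiltonians, and also for general Hamiltonians on $O(\Lambda^3\tau^2T)$ qubits.
\item Fix $k\geq0$, and consider $3$-local Hamiltonians of norm at most $3$ on $n+1$ qubits, where $n$ is a large power of two. For a suitable $T=\Theta(\log^{2k+1}n)$, every protocol whose queries all last at least $\log^{-k}n$ has $\Ttot=\Omega(n^{1/8})$.
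\item Let $\Lambda T\geq C$. On $O(\log(\Lambda T))$ qubits, every protocol, with arbitrary query durations, has $\cN=\Omega((\Lambda T)^{3/2}/\sqrt{\log(\Lambda T)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound was noted after \eqref{eq:target}. For the lower bounds, apply \Cref{thm:estimation}. In (a) and (b) we have $\Tshort=0$. For (a), let $d$ be the largest admissible power of two, in either realization. For (b), use the local realization with $d=n$, $\tau=\log^{-k}n$, and $c\tau^2T=\log n$. For (c), use the compact realization with $T^{16}\leq d<2T^{16}$, and define $\tau$ by $c\tau^2T=\log d$. Then either $\cN\tau\geq\Tshort\geq cT$ or $2\cN\geq Q\geq cT^2$.
\end{proof}

The bound in (b) cannot be made superpolynomial in $n$. Indeed, the algorithm of~\cite{ST} learns a $3$-local Hamiltonian accurately enough to compute $f_T$ in time $\operatorname{poly}(n)\cdot\widetilde O(T)$, at step size $\Theta(1/\log(nT))$.

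The lower bound depends on the absence of backward evolution. Take $\tau=1/6$, $d=n$, and $T=\Theta(\log n)$. Controlled queries to $e^{\pm iH\tau}$ give a block encoding of $H$ with a cost logarithmic in the error, and hence a simulation of $H+V$~\cite{GSLW}. So $\operatorname{polylog}(n)$ queries suffice with inverses, whereas \Cref{thm:estimation} requires $\Omega(n^{1/8})$ without them. At constant step size, time reversal thus gives an exponential advantage for a property of $3$-local Hamiltonians.

\section{Discussion and future work}

Without time reversal, the worst-case cost of a step size is governed by $\Lambda^3\tau^2T$. When this parameter is small, it is the optimal error for reproducing a protocol. When it is large, it is the optimal exponent of the overhead for estimation. Linear functions avoid the cost because their bias can be removed after measurement. A protocol with a large step size can read individual energies at the Heisenberg limit, but it cannot in general use many of them coherently at that precision.

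Several questions remain. For estimation, the number of queries is determined only up to a factor $\sqrt{\log(\Lambda T)}$, and we have not identified the constant in the exponent. Our $3$-local instances have all-to-all interactions, so the lower bound does not address $2$-local or geometrically local Hamiltonians. Our conversions use a clock, a reference register, and entangling gates, and we have not optimized their gate counts. It would be useful to know the optimal conversion when all controls must act on single qubits.

\section*{Statement on the Use of Artificial Intelligence}
The results and text of this paper were produced by an AI system. The proofs have not been independently refereed.

\begin{thebibliography}{99}
\small

\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang, and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.} 130, 200403, 2023.

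\bibitem{DOS} A. Dutkiewicz, T. E. O'Brien, and T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. \emph{Quantum} 8, 1537, 2024.

\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, and E. Tang. Structure learning of Hamiltonians from real-time evolution. \emph{FOCS}, 2024. arXiv:2405.00082.

\bibitem{SLO} M. Shin, J. Lee, and C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838, 2026.

\bibitem{ST} M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.

\bibitem{ZG} T. Zhou and W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486, 2026.

\bibitem{CGMSY} R. Cleve, D. Gottesman, M. Mosca, R. D. Somma, and D. L. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. \emph{STOC}, 2009. arXiv:0811.4428.

\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v Spalek, and M. Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.

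\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. \emph{STOC}, 2019. arXiv:1806.01838.

\bibitem{LW} G. H. Low and N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675, 2018.

\bibitem{BCSWW} D. W. Berry, A. M. Childs, Y. Su, X. Wang, and N. Wiebe. Time-dependent Hamiltonian simulation with $L^1$-norm scaling. \emph{Quantum} 4, 254, 2020.

\bibitem{Strang} G. Strang. On the construction and comparison of difference schemes. \emph{SIAM J. Numer. Anal.} 5, 506--517, 1968.

\bibitem{CSTWZ} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu. Theory of Trotter error with commutator scaling. \emph{Phys. Rev. X} 11, 011020, 2021.

\bibitem{ZChen} Z. Chen. The power of forward-only access to unknown quantum dynamics. arXiv:2612.33389, 2026.

\bibitem{TW} E. Tang and J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.

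\bibitem{ELZ} F. Escudero Guti\'errez, J. Lee, and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

\bibitem{ACCGL} R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

\bibitem{WCC} E. Wang, J. Carolan, and A. M. Childs. On state distinguishing without inverse queries. arXiv:2610.05389, 2026.

\bibitem{CSM} J. Cotler, T. Schuster, and M. Mohseni. Information-theoretic hardness of out-of-time-order correlators. \emph{Phys. Rev. A} 108, 062608, 2023.

\bibitem{Sheng} Q. Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.} 9, 199--212, 1989.

\bibitem{Suzuki} M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{J. Math. Phys.} 32, 400--407, 1991.

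\bibitem{GK} D. Goldman and T. J. Kaper. $N$th-order operator splitting schemes and nonreversible systems. \emph{SIAM J. Numer. Anal.} 33, 349--367, 1996.

\bibitem{CW} A. M. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.} 12, 901--924, 2012.

\bibitem{ZSJZ} P. Zeng, J. Sun, L. Jiang, and Q. Zhao. Simple and high-precision Hamiltonian simulation by compensating Trotter error with linear combination of unitary operations. arXiv:2212.04566, 2022.

\bibitem{Howland} J. S. Howland. Stationary scattering theory for time-dependent Hamiltonians. \emph{Math. Ann.} 207, 315--335, 1974.

\bibitem{WWRL} J. Watkins, N. Wiebe, A. Roggero, and D. Lee. Time-dependent Hamiltonian simulation using discrete-clock constructions. \emph{PRX Quantum} 5, 040316, 2024.

\bibitem{FGP} S. Fishman, D. R. Grempel, and R. E. Prange. Chaos, quantum recurrences, and Anderson localization. \emph{Phys. Rev. Lett.} 49, 509, 1982.

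\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem{CGWZ} B. Chen, M. Gao, X. Wang, and S. Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094, 2026.

\bibitem{Aaronson} S. Aaronson. BQP and the polynomial hierarchy. \emph{STOC}, 2010.

\bibitem{RT} R. Raz and A. Tal. Oracle separation of BQP and PH. \emph{STOC}, 2019.

\bibitem{Wu} X. Wu. A stochastic calculus approach to the oracle separation of BQP and PH. \emph{Theory of Computing} 18, 2022.

\bibitem{BS} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. \emph{STOC}, 2021.

\bibitem{Hopfield} J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79, 2554--2558, 1982.

\bibitem{Kitaev} A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

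\bibitem{SMM} L. Sheridan, D. Maslov, and M. Mosca. Approximating fractional time quantum evolution. \emph{J. Phys. A} 42, 185302, 2009.

\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1510--1523, 1997.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{A finite clock for \texorpdfstring{\Cref{lem:clock}}{the Cayley clock lemma}}\label{app:finite-clock}

Let $\delta:=\tau/J$ for a large integer $J$. Replace $\mathbb R$ by a periodic grid of spacing $\delta$ that covers $[-\ell-2,N\tau+2]$, with norm $\norm\Phi^2=\delta\sum_s\norm{\Phi(s)}^2$. Define
\[
(\mathsf D^\delta_\pm\Phi)(s):=\frac{\Phi(s+\delta)+\Phi(s)}2\pm\frac\tau2\cdot\frac{\Phi(s+\delta)-\Phi(s)}\delta .
\]
The Fourier multipliers of these operators are $e^{i\varphi/2}(\cos(\varphi/2)\pm iJ\sin(\varphi/2))$. They have the same nonzero modulus, so $\mathsf S^\delta:=\mathsf D^\delta_-(\mathsf D^\delta_+)^{-1}$ is unitary. We use it in place of $\mathsf S$, and restrict $\mathsf U$, $\Phi_j$, and the expressions \eqref{eq:Dpm} to the grid.

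The first derivative of $\Phi_j$ is bounded by a universal constant. So is its second derivative away from the $m+1$ switching times. Thus $\mathsf D^\delta_\pm\Phi_j$ differs from \eqref{eq:Dpm} by $O(\delta)$ at each grid point, except at $O(m)$ points where the difference is $O(1)$. Both functions vanish outside an interval of length $O(\ell)$. Their difference therefore has norm $O(\sqrt{(m+\ell)\delta})$, uniformly in $A$ and $\psi$.

Since $\mathsf S^\delta\mathsf D^\delta_+=\mathsf D^\delta_-$, identity \eqref{eq:defect} holds on the grid up to an error of this norm. The estimate \eqref{eq:bracket} is pointwise, so it gives the same bound on the grid as before. The vectors $\Xi_0$ and $\Xi_N$ keep their product form. Their clock factors are translates by a whole number of grid points, so they have equal norms, and these norms are at least $1/2$ for small $\delta$.

The total additional error is $O(N\sqrt{(m+\ell)\delta})$. It is below the right-hand side of \eqref{eq:clock-error} for some $J$ polynomial in $m$, $T$, $\ell$, and $1/\tau$. The grid then has polynomial size, which gives the stated number of qubits. \qed

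\subsection{Proof of \texorpdfstring{\Cref{lem:hybrid}}{the hybrid bounds}}\label{app:hybrid}

We first write the purified protocol as a sequence of known unitaries and unitary oracle calls $U_j$. Let $U_j^S$ be the $j$-th call with the parameters in $S$ replaced, and abbreviate $U_j^{\{x\}}$ and $U_j^{\{x,y\}}$ by $U_j^x$ and $U_j^{xy}$. We claim that there are numbers $q_j$ with $\sum_jq_j=Q$ such that, for every vector $v$,
\begin{align}
\bigl\|(U_j^{S\cup\{x\}}-U_j^S)v\bigr\|&\leq q_j\norm{\Pi_xv},\label{eq:first-diff}\\
\bigl\|(U_j^{xy}-U_j^x-U_j^y+U_j)v\bigr\|&\leq q_j^2\norm{\Pi_x\Pi_yv}\qquad(x\neq y).\label{eq:second-diff}
\end{align}

For $Q=4\Ttot$, use \eqref{eq:normal-form} with $q_j=4t_j$. On a block \eqref{eq:block}, replacing $\theta_x$ adds a Hermitian matrix of norm at most $4p_x$. For Hermitian $h,D,D'$ and real $\alpha,\beta$, Duhamel's formula bounds the $\alpha$-derivative of $e^{-it(h+\alpha D+\beta D')}$ by $t\norm D$, and its mixed derivative by $t^2\norm D\norm{D'}$. Integrating these derivatives and summing squares over the orthogonal blocks gives both inequalities.

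For $Q=2\cN$ in the compact realization, let $U_j$ perform the $j$-th query of each branch, with its duration selected by the records, and take $q_j=2$. The difference in \eqref{eq:first-diff} has norm at most two and is supported on address $x$. The left side of \eqref{eq:second-diff} is zero, because each address block depends on only one pair of parameters.

Now follow $\Psi:=\Psi^\varnothing$, $\Delta_x$, and $\Delta_{xy}$ through the circuit. Known unitaries preserve their norms. An oracle call acts as
\begin{align*}
\Delta_x&\mapsto U_j^x\Delta_x+(U_j^x-U_j)\Psi,\\
\Delta_{xy}&\mapsto U_j^{xy}\Delta_{xy}+(U_j^{xy}-U_j^x)\Delta_x+(U_j^{xy}-U_j^y)\Delta_y+(U_j^{xy}-U_j^x-U_j^y+U_j)\Psi .
\end{align*}
Let $\alpha_j:=(\sum_x\norm{\Delta_x}^2)^{1/2}$ and $\beta_j:=(\sum_{x\neq y}\norm{\Delta_{xy}}^2)^{1/2}$ after the $j$-th call. Since $\sum_x\Pi_x^2\preceq I$, the triangle inequality together with \eqref{eq:first-diff} and \eqref{eq:second-diff} gives
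\[
\alpha_j\leq\alpha_{j-1}+q_j,\qquad \beta_j\leq\beta_{j-1}+2q_j\alpha_{j-1}+q_j^2 .
\]
Both sequences start at zero. By induction, $\alpha_j\leq\sum_{i\leq j}q_i$ and $\beta_j\leq(\sum_{i\leq j}q_i)^2$, which proves the lemma. \qed

\end{document}
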